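\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Robust Neural Networks at Constant Rate:\\A Square-Root Law for Faulty Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an adversary may corrupt about $d$ incoming synapses of \textit{every} neuron of a Deep Neural Network (DNN). Replication protects a network of width $n$ at the price of width $dn$, and the parity code of Raviv et al.\ saves a factor of two. They asked for the true trade-off.

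We show that the optimal width is $\Theta(n+d\sqrt n)$. One code, independent of the network, turns any DNN with sign activations into a binarized DNN of this width in which all neurons are robust, including those that maintain the redundancy. The cost is a polynomial factor in depth. Conversely, no narrower deep network can even transmit $n$ bits, whatever code it uses and even if individual neurons may err.

For binarized DNNs all layers of the robust network can be made identical, so that the cost is paid in time only. A network with $S$ synapses is then simulated on $O(S)$ physical synapses, while $\Omega(S^{1/4})$ synapses of each neuron fail adversarially at each step.
\end{abstract}

\section{Introduction}

A Deep Neural Network (DNN) that runs in hardware consists mostly of synapses, and any of them may fail. Raviv, Jain, Upadhyaya, Bruck and Jiang~\cite{CodNN} proposed to encode the $n$ inputs of a layer into $m$ bits, and to replace each neuron by one that is correct on every codeword despite a bounded number of bad synapses. The resilience of such a neuron is measured by its \textit{distance} $d$, the $\ell_1$-distance between the code and its hyperplane. They showed that the parity code gives binary neurons distance $2$ with $m=n+1$. Repeating this code gives $m=d(n+1)/2$, half the cost of plain replication. They asked for other families of robust neurons, and for the fundamental trade-off between $n$, $m$ and $d$. To our knowledge, no scheme with $m=o(dn)$ was known for entire networks, where the neurons that compute the redundancy are also under attack.

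The established theory of fault tolerance concerns other noise models. Random faults are treated in~\cite{vN,Taylor} for circuits and memories, and in~\cite{Hajnal,Zlokapa} for neural networks. The worst-case tolerance of uncoded networks is studied in~\cite{EG}. Work on adversarial faults in circuits~\cite{GS}, including the recent~\cite{Anshu,QFT}, limits the number of corrupted bits in a layer, so that most gates receive correct inputs. In the present model every gate is attacked, and a gate of fan-in less than $d/2$ is entirely controlled by the adversary.

In this paper we determine the trade-off for entire networks up to a constant factor:
\[
m=\Theta(n+d\sqrt n).
\]
Thus the best relative distance $d/m$ is of order $1/\sqrt n$, compared with $2/(n+1)$ for the parity code, and it is attained at constant rate. A layer of $O(n)$ neurons then withstands $\Omega(n^{3/2})$ faulty synapses. The construction applies to arbitrary weights and involves no retraining. It is slower than the original network by a polynomial factor, and its code is nonlinear.

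The construction rests on a code in which each bit is nearly a linear function of the codeword, with coefficients $O(1/\sqrt n)$. One robust layer can therefore copy a codeword. A small replicated controller then reads such codewords and assembles new ones.

Several ingredients have known antecedents. The advantage $1/\sqrt n$ is familiar from random access codes~\cite{ANTV}. Our quantization follows the iterative computation of Kashin representations~\cite{LV} and iterative hard thresholding~\cite{BD}, with shrinking rounds as in~\cite{KR}. Check bits are protected recursively as in~\cite{Spielman}, blocks are merged as in~\cite{BS}, and the lookup device uses the tensoring of~\cite{IS}. The lower bound starts from the sampling protocol for inner products in~\cite{KNR}.

The model and the main theorems are stated in Section~\ref{sec:prelim}. Section~\ref{sec:limit} recalls replication and proves the lower bound. The code is developed in Section~\ref{sec:sketch}, and robust networks are built from it in Section~\ref{sec:machine}.

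\section{Preliminaries}\label{sec:prelim}

A \textit{neuron} is a function $\tau(\by)=\sign(\bv\cdot\by-\mu)$ of $\pm1$ inputs, where $\sign(0)=1$. A DNN consists of an input layer and a sequence of layers of neurons, each reading the previous one. Its \textit{width} is the size of its largest layer, and its \textit{depth} is the number of layers of neurons. Smaller layers are padded with constants when convenient.

A DNN is \textit{binarized} if consecutive layers are fully connected by weights $\pm1$. It is \textit{recurrent} if all its layers are identical, in which case it is one physical layer applied to its own output once per \textit{tick}. Logarithms are binary, and $\norm{\cdot}$ denotes the Euclidean norm or the operator norm. Let $a_0=1$ and $a_{t+1}=2^{a_t}$, and let $\log^*n$ be the least $t$ with $a_t\ge n$.

\subsection{Framework and problem definition}

As in~\cite{CodNN}, an \textit{erasure} on a synapse replaces the bit it carries by $0$, an \textit{error} negates it, and biases do not fail. The adversary knows everything, and chooses the faulty synapses separately for each neuron of each layer.

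A DNN has \textit{distance $d$} on a code $E$ if, in the noiseless evaluation of every codeword, every neuron receives an input $\by$ with
\[
|\bv\cdot\by-\mu|\ge d\norm{\bv}_\infty .
\]
Since $t$ erasures and $s$ errors change $\bv\cdot\by$ by at most $(t+2s)\norm{\bv}_\infty$, all layers are computed exactly whenever $t+2s<d$ at each neuron. A corrupted input bit or a failed neuron counts as one error for each neuron that reads it.

For the lower bound we require much less. A DNN \textit{tolerates $s$ errors} on $E$ if no output can arise from two different messages when each neuron suffers at most $s$ errors. This is necessary for computing an injective map, with any decoder.

\textbf{Problem Definition:} Find the least $m$ such that every DNN of width $n$ can be simulated, on coded inputs and outputs, by a DNN of width $m$ and distance $d$.

\subsection{Main results}

\begin{theorem}\label{thm:upper}
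For all $n,d\ge1$ there are $m=O(n+d\sqrt n)$ and a systematic code $E$ on $\{\pm1\}^n$, of length at most $m$, with the following properties.
\begin{enumerate}
\item[(a)] For every DNN $\cN$ of width at most $n$ and depth $L$, with arbitrary real weights, there is a binarized DNN $\cN'$ of width $m$ and depth $L\cdot\mathrm{poly}(n)$ that has distance $d$ on $E$. Given $E(\bx)$ followed by fixed constants, its output begins with $E(\cN(\bx))$.
\item[(b)] If in addition $\cN$ is binarized and has at most $n^2$ synapses, then $\cN'$ can be taken to be recurrent.
\end{enumerate}
\end{theorem}

For example, a binarized DNN with $L$ layers of width $w$ has $S=Lw^2$ synapses. Part (b) with $n=\lceil\sqrt S\rceil$ gives distance $S^{1/4}\ge\sqrt w$ on $O(S)$ physical synapses.

\begin{theorem}\label{thm:lower}
If a DNN of width $m$ and depth greater than $\log^*n$ tolerates $s\ge1$ errors on a code with $2^n$ codewords, then
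\[
n\le160\,(m/s)^2+1 .
\]
\end{theorem}

Since also $m\ge n$, the width in Theorem~\ref{thm:upper} is optimal up to a constant factor among networks of depth greater than $\log^*n$, already for the identity map.

\subsection{Tools}

We use the following standard results, with absolute implied constants.

\begin{itemize}
\item[(T1)] \cite{Freedman} Given independent centered variables of magnitude at most $c$ and total variance at most $V$, some partial sum exceeds $a$ in magnitude with probability at most $2\exp(-a^2/(2V+2ca/3))$.

\item[(T2)] \cite[Thm.~5.39]{V12} Call a distribution on $\bR^q$ \textit{standard} if it has identity covariance and $\bE e^{\bu\cdot\bff}\le e^{4\norm{\bu}^2}$ for all $\bu$. Let $F$ have $N$ independent standard rows. With probability at least $1-2e^{-\Omega(t^2)}$, every unit vector $\be$ satisfies $|\norm{F\be}-\sqrt N|\le O(\sqrt q)+t$.

\item[(T3)] \cite[Thm.~4.4.5]{V18} By unbiased random rounding, the entries of any $a\times a'$ matrix can be moved to adjacent multiples of $\delta$ with error $O(\delta\sqrt{a+a'})$ in operator norm.

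\item[(T4)] \cite{Sidak,Anderson} The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Translation does not increase the measure of a symmetric convex set.

\item[(T5)] \cite[Ch.~15]{MS} For $r=4^t\ge16$ there are $r/2$ quadratic forms on $\mathbb F_2^{2t}$ whose pairwise sums are bent (a Kerdock set).

\item[(T6)] \cite{Spencer,LSV} If $B$ has $a$ rows and entries in $[-1,1]$, then for every real vector $\bv$ there is an integer vector $\bv'$ with $\norm{\bv-\bv'}_\infty\le1$ and $\norm{B(\bv-\bv')}_\infty=O(\sqrt a)$.

\item[(T7)] \cite{Muroga} Every neuron on $n$ inputs has a representation with integer weights and bias of $O(n\log n)$ bits.
\end{itemize}

\section{Elementary Solutions and a Lower Bound}\label{sec:limit}

\subsection{Robustness by replication and by balancing}\label{sec:rep}

Replace each node by $\ell$ copies, give each copy of a synapse the original weight, and multiply the biases by $\ell$. This multiplies both width and distance by $\ell$~\cite{CodNN}, and keeps a network binarized or recurrent. It therefore suffices to prove Theorem~\ref{thm:upper} with width $O(n)$ and distance $\sqrt n$.

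Linear relations over the reals are a much cheaper source of distance.

\begin{example}
If $\sum_jy_j=0$, then $y_i-\sum_{j\ne i}y_j=2y_i$. Hence one layer copies balanced words of length $m$ with distance $2$, and the redundancy is only about $\frac12\log m$ bits.
\end{example}

Section~\ref{sec:sketch} obtains distance of order $\sqrt m$ from many approximate relations. We first show that this cannot be improved.

\subsection{The lower bound}

For a given neuron, order its inputs so that $|v_1|\ge\dots\ge|v_m|$, and let $P_h(\by)$ be the number of $j\le h$ with $y_j=\sign(v_j)$.

\begin{lemma}\label{lem:prefix}
If $|P_h(\by)-P_h(\by')|\le s$ for all $h$, then at most $s$ errors make the neuron output $\tau(\by')$ on input $\by$.
\end{lemma}

\begin{proof}
With $v_{m+1}=0$ we have $\bv\cdot\by=\sum_h(|v_h|-|v_{h+1}|)(2P_h(\by)-h)$, which is nondecreasing in each $P_h$. If $\tau(\by')=1$, negate the first $s$ entries with $y_j\ne\sign(v_j)$, or all of them if there are fewer. The new counts are $\min\{h,P_h(\by)+s\}\ge P_h(\by')$, so the output is $1$. The other case is symmetric.
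\end{proof}

The counts $P_h$ can be estimated from a small sample of a layer. The adversary will force most neurons to output what the sample predicts. The layer is then known approximately, which makes the next sample much smaller.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $m/s\le\sqrt n$ and that all layers have $m$ nodes. Let $t^*$ be the least $t$ with $m/a_t^2\le s$, so that $t^*\le\log^*n$. For $0\le t<t^*$, let $\cR_t\subseteq[m]$ contain each index independently with probability
\[
q_t=\min\{1,\,40m/(a_ts^2)\}.
\]
Fix a codeword $\by_0$ and let $\bc_0$ be the all-ones vector. We define noisy layers $\by_t$ and predictions $\bc_t$, aiming to maintain
\begin{equation}\label{eq:close}
d_H(\by_t,\bc_t)\le m/a_t^2,
\end{equation}
where $d_H$ is the Hamming distance.

For a neuron in layer $t+1$, estimate $P_h(\by_t)$ by
\[
\hat P_h=P_h(\bc_t)+\frac1{q_t}\sum_{j\le h,\ j\in\cR_t}\sign(v_j)\,\frac{y_{t,j}-c_{t,j}}2 .
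\]
Call the neuron \textit{accurate} if $|\hat P_h-P_h(\by_t)|\le s/2$ for all $h$. Its entry of $\bc_{t+1}$ is $\tau(\by')$ for the lexicographically first $\by'$ such that $|\hat P_h-P_h(\by')|\le s/2$ for all $h$, and is $1$ if there is no such $\by'$. By Lemma~\ref{lem:prefix}, the adversary can make every accurate neuron output its predicted value. It does so and leaves the other neurons alone, which defines $\by_{t+1}$.

Suppose that \eqref{eq:close} holds at step $t$. If $q_t=1$, all neurons are accurate. Otherwise apply (T1) with $c=1/q_t$ and $V=m/(a_t^2q_t)$. As $s<m/a_t^2$, a given neuron is inaccurate with probability at most
\[
2\exp\left(-q_ts^2a_t^2/(10m)\right)=2e^{-4a_t}.
\]
By Markov's inequality, \eqref{eq:close} fails at step $t+1$ with probability at most $2(4e^{-4})^{a_t}$. These probabilities sum to less than $1/6$.

Furthermore, $\bE\sum_t|\cR_t|\le80(m/s)^2$. Since $1/3+1/2<1$, Markov's inequality lets us fix sets $\cR_t$ of total size at most $160(m/s)^2$ for which at least half of the codewords satisfy \eqref{eq:close} at step $t^*$.

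For such a codeword $d_H(\by_{t^*},\bc_{t^*})\le s$. The adversary presents $\bc_{t^*}$ to every neuron of layer $t^*+1$, and makes no further errors. The output is now a function of $\bc_{t^*}$, and hence of the sampled bits $(\by_t|_{\cR_t})_{t<t^*}$. Distinct codewords must give distinct outputs, so $n-1\le\sum_t|\cR_t|$.
\end{proof}

Shallower networks gain at most a logarithm. A single step with $q_0=\min\{1,10m\ln(8m)/s^2\}$ makes all neurons accurate with probability at least $3/4$, and gives $n=O((m/s)^2\log(2m))$ at every depth.

\section{Robustness from a Quantized Sketch}\label{sec:sketch}

In this section we append a short \textit{sketch} to a word, so that each data bit becomes nearly a linear function with small coefficients. Two auxiliary lemmas are needed.

For a constant $A$, let $Q$ map each entry of a vector to the nearest multiple of $1/64$ in $[-A,A]$. Each value of $Q$ is written in unary, as $1/128$ times a sum of $128A$ signs. In this section $s$ denotes sparsity.

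\begin{lemma}\label{lem:quant}
There are absolute constants $A$ and $C_1$, both powers of two, with the following property. Fix a standard distribution on $\bR^q$, and let $1\le s\le q$ and $N\ge C_1s\log(2q/s)$. Then there is an $N\times q$ matrix $F_0$ with rows in its support such that, whenever $\norm{F-F_0}\le\sqrt N/100$ and $\be$ is $s$-sparse with $\norm{\be}\le R$, the vector
\[
\hat\be=(R/N)\,F^\top Q(F\be/R)
\]
satisfies $\norm{(\be-\hat\be)_\cT}\le R/8$ for every set $\cT$ of at most $s$ indices.
\end{lemma}

\begin{proof}
Let $\gamma=2/A^2$ and sample the rows independently. Apply (T2), with $t=\sqrt N/400$, to each submatrix formed by at most $2s$ columns and by either all rows or at most $\gamma N$ rows. There are at most $2(eq/s)^{2s}(e/\gamma)^{\gamma N}$ of these. For $A$ large, and then $C_1$ large, a union bound gives an $F_0$ with two properties:
\begin{itemize}
\item Submatrices of the first kind have singular values in $(1\pm0.01)\sqrt N$.
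\item Submatrices of the second kind have norm at most $0.01\sqrt N$.
\end{itemize}
Both hold for $F$ with $0.02$ in place of $0.01$.

Assume $R=1$. Since $\norm{F\be}^2\le2N$, at most $\gamma N$ entries of $F\be$ exceed $A$ in magnitude. Hence $\boldsymbol\zeta=Q(F\be)-F\be$ has norm at most $(1/128+0.02)\sqrt N$. We have $\hat\be-\be=(F^\top F/N-I)\be+F^\top\boldsymbol\zeta/N$. Applying the first property to the columns in $\cT\cup\operatorname{supp}(\be)$ bounds the restriction to $\cT$ by
\[
(1.02^2-1)+1.02\,(1/128+0.02)<1/8. \qedhere
\]
\end{proof}

Uniform signs form a standard distribution. We need another one, which is flat in several bases at once. Let $r=4^t$ and $b\le r/2$, and take forms $g_1,\dots,g_b$ from (T5). Let $G$ be the $br\times r$ matrix whose rows are the functions
\[
\xi\mapsto r^{-1/2}(-1)^{g_i(\xi)+\omega\cdot\xi},\qquad i\in[b],\ \omega\in\mathbb F_2^{2t}.
\]
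For each $i$ they form an orthonormal basis, and by bentness rows with different $i$ have inner product $\pm r^{-1/2}$. Thus
\begin{equation}\label{eq:kerdock}
G^\top G=bI,\qquad GG^\top=I+Z,
\end{equation}
where the entries of $Z$ lie in $\{0,\pm r^{-1/2}\}$.

\begin{lemma}\label{lem:flat}
There is a standard distribution on $\bR^r$ on whose support $\norm{\bff}_\infty$ and $\norm{G\bff}_\infty$ are bounded by a function of $b$ alone.
\end{lemma}

\begin{proof}
Choose $\kappa=\kappa(b)$ so that $[-\kappa,\kappa]$ has Gaussian measure at least $0.99^{1/(b+1)}$. Let $\Gamma$ be the standard Gaussian measure on $\bR^r$, and condition it on
\[
\mathcal K=\{\bff:\norm{\bff}_\infty\le\kappa,\ \norm{G\bff}_\infty\le\kappa\}.
\]
By (T4) we have $\Gamma(\mathcal K)\ge0.99^r$ and
\[
\bE e^{\bu\cdot\bff}=e^{\norm{\bu}^2/2}\,\Gamma(\mathcal K-\bu)/\Gamma(\mathcal K)\le e^{\norm{\bu}^2/2}.
\]

The orthogonal maps $f(\xi)\mapsto(-1)^{\omega\cdot\xi}f(\xi)$ and $f(\xi)\mapsto f(\xi+\omega)$ permute the rows of $G$ up to sign, since the $g_i$ are quadratic. They therefore preserve the distribution. The former force its covariance to be diagonal, and the latter force it to equal $\alpha I$ for some $\alpha$.

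The Chernoff bound gives $\Gamma(\norm{\bff}^2\le r/4)\le(e^{3/4}/4)^{r/2}\le0.73^r$. This event thus has conditional probability at most $1/2$, and so $\alpha\ge1/8$. The distribution of $\bff/\sqrt\alpha$ is as required.
\end{proof}

\begin{lemma}\label{lem:sketch}
For every $0<\epsilon<1$ there are positive integers $K,\lambda,k_0$ with the following property. For every power of four $k>k_0$ there are a map $p:\{\pm1\}^k\to\{\pm1\}^{k/16}$ and an integer matrix $M$, with entries of magnitude at most $K$, such that
\[
\left\lVert\frac{M(\bx,p(\bx))}{\lambda\sqrt k}-\bx\right\rVert_\infty\le\epsilon\quad\text{for all }\bx\in\{\pm1\}^k .
\]
Moreover, one algorithm with $O(\log k)$ bits of workspace computes any bit of $p(\bx)$ from $\bx$, the preceding bits of $p(\bx)$, and a fixed table of $O(k^2)$ bits.
\end{lemma}

\begin{proof}
Fix constants in the following order.
\begin{itemize}
\item Powers of two $\rho\le\epsilon/2$ and $\nu\le1/(2^{13}A)$.
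\item A power of $1/4$, denoted $\sigma$, with $\nu/\sigma\ge4C_1\log(2/\sigma)$.
\item A power of four $b$ with $128AC_1J/b\le1/32$, where $J=\lceil\log_8(2b/(\rho\sqrt\sigma))\rceil$.
\item A sufficiently small power of two $\delta$.
\end{itemize}
Let $r=k/b$. By \eqref{eq:kerdock},
\[
\bx=-Z\bx+G\bu_0,\qquad\text{where }\bu_0=G^\top\bx\in\bR^r .
\]
The first term already has coefficients $O(1/\sqrt k)$. The sketch will describe the second, first in the Euclidean norm and then entrywise.

\textbf{Stage 1.} Let $N=C_1r$, and take $F_0$ from Lemma~\ref{lem:quant} with $q=s=r$ and the distribution of Lemma~\ref{lem:flat}. Using (T3), round $F_0$ to $F$ and $GF_0^\top$ to $\Psi$. The entries of $F$ and $\Psi$ are bounded multiples of $\delta$, and
\[
\norm{F-F_0}\le\sqrt N/100,\qquad\norm{GF^\top-\Psi}=O(\delta\sqrt k).
\]
Put $R_j=8^{-j}b\sqrt r$, and for $0\le j<J$ let
\[
\bc_j=Q(F\bu_j/R_j),\qquad\bu_{j+1}=\bu_j-(R_j/N)F^\top\bc_j .
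\]
Since $\norm{\bu_0}\le\sqrt{bk}=R_0$, Lemma~\ref{lem:quant} gives $\norm{\bu_j}\le R_j$ for all $j$. Writing the $\bc_j$ into the sketch takes $128ANJ\le k/32$ bits.

Let $\bc=\sum_{j<J}(R_j/N)\bc_j$, so that $\bu_0=\bu_J+F^\top\bc$ and $\norm{\bc}\le2Ab$. The residual
\[
\by_0=\bx+Z\bx-\Psi\bc=G\bu_J+(GF^\top-\Psi)\bc
\]
has norm at most $8^{-J}b\sqrt k+O(\delta Ab\sqrt k)$. By the choice of $J$ and $\delta$, this is at most $\rho\sqrt{\sigma k}$.

\textbf{Stage 2.} Put
\[
s_j=\frac{\sigma k}{16^j},\quad\rho_j=\frac\rho{2^j},\quad N_j=\frac{\nu k}{8^j},\quad R'_j=\rho_j\sqrt{s_j},
\]
so that $R'_{j+1}=R'_j/8$. There is one round for each $j\ge0$ with $s_j\ge1$. As $N_j=2^j(\nu/\sigma)s_j\ge C_1s_j\log(2k/s_j)$, Lemma~\ref{lem:quant} provides an $N_j\times k$ sign matrix $H_j$ for sparsity $s_j$.

At the start of round $j$, any $s_j$ entries of $\by_j$ have norm at most $R'_j$; this was just shown for $j=0$. Obtain $\be_j$ from $\by_j$ by zeroing the entries of magnitude at most $\rho_j$. Then $\be_j$ has fewer than $s_j$ nonzero entries, and $\norm{\be_j}\le R'_j$. Write $\bc'_j=Q(H_j\be_j/R'_j)$ into the sketch, and let
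\[
\by_{j+1}=\be_j-(R'_j/N_j)H_j^\top\bc'_j .
\]
By Lemma~\ref{lem:quant}, any $s_j$ entries of $\by_{j+1}$ have norm at most $R'_{j+1}$, which maintains the invariant. After the last round $s_{j+1}<1$, and hence $\norm{\by_{j+1}}_\infty\le\rho_{j+1}$. This stage takes $128A\sum_jN_j\le k/32$ bits, and we pad the sketch to length $k/16$.

\textbf{The matrix.} Summing over the rounds, the vector
\[
-Z\bx+\Psi\bc+\sum_j(R'_j/N_j)H_j^\top\bc'_j
\]
differs from $\bx$ by at most $\sum_j\rho_j\le\epsilon$ in each entry. It is linear in $(\bx,p(\bx))$. The ratio $R'_j/N_j=\rho\sqrt\sigma/(\nu\sqrt k)$ does not depend on $j$, and $J$ is constant. Hence $\sqrt k$ times each coefficient is a bounded multiple of $1/\lambda$, for a constant power of two $\lambda$. This defines $M$.

\textbf{The algorithm.} The table holds $G,Z,F,\Psi$ and the $H_j$, with $O(1)$ bits per entry. All numbers above are dyadic rationals of $O(\log k)$ bits. An entry of $\bu_j$ or of $\by_0$ is a linear form in $\bx$ and earlier sketch bits. An entry of $\by_{j+1}$ is obtained from the \textit{same} entry of $\by_j$ by thresholding and subtracting such a form. Therefore any entry of $F\bu_j$ or $H_j\be_j$, and hence the next sketch bit, is computed exactly by a constant number of nested loops.
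\end{proof}

This already gives a new family of robust neurons in the single-layer setting of~\cite{CodNN}, with no added depth.

\begin{corollary}
For fixed $W$ and large $n$, one systematic code with at most $n/4$ redundant bits gives distance $\Omega(\sqrt n)$ to all neurons with integer weights and $\norm{\bw}_1\le W$.
\end{corollary}

\begin{proof}
Pad $\bx$ to length $k\le4n$, take $\epsilon=1/(4W)$, and make the bias $\theta$ a half-integer. Then $\bw\cdot M(\bx,p(\bx))/(\lambda\sqrt k)-\theta$ has the correct sign and magnitude at least $1/4$, and its coefficients are $O(1/\sqrt n)$. The padding is absorbed in the bias.
\end{proof}

\section{Robustness for Entire Networks}\label{sec:machine}

We now build a recurrent network of $O(n)$ neurons that computes on sketched words. By padding, assume that $n$ is a large power of four. Fix Lemma~\ref{lem:sketch} with $\epsilon=1/16$.

The network contains a table of $O(n^2)$ bits, arranged in rows of $n$ bits. It includes the tables of Lemma~\ref{lem:sketch} for all $k\le n$. Let $h=O(\sqrt n)$ be a power of two such that $h^2$ is at least $8n$ and at least the number of rows. Put $D=\lambda\sqrt n$. By multiplying $\lambda$, $K$ and $M$ by an integer, we may assume that $D/h$ is a sufficiently large constant. We also assume $k_0\ge\max\{16,K^2\}$.

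\subsection{The code}

For each power of four $k\le n$ define a code $E_k$ on $\{\pm1\}^k$. If $k\le k_0$, then $E_k(\bz)$ consists of $D$ copies of $\bz$. Otherwise it consists of $K\sqrt{n/k}$ copies of $\bz$, followed by $E_{k/16}(p(\bz))$. By a geometric sum, $E_k$ has length $O(\sqrt{nk})$.

\begin{lemma}\label{lem:code}
For each coordinate $i$ of $E_k$ there is a vector $\bv_i$ with entries in $\{0,\pm1\}$ such that
\[
|\bv_i\cdot E_k(\bz)-D\,E_k(\bz)_i|\le D/16\quad\text{for all }\bz .
\]
\end{lemma}

\begin{proof}
For $k\le k_0$, sum the $D$ copies. For $k>k_0$, the coordinates of $E_{k/16}(p(\bz))$ are covered by induction. Each bit of $(\bz,p(\bz))$ appears at least $K\sqrt{n/k}$ times. To read a copy of $z_l$, put weight $\sign(M_{lj})$ on $|M_{lj}|\sqrt{n/k}$ copies of the $j$th bit, for each $j$, and apply Lemma~\ref{lem:sketch}.
\end{proof}

\subsection{The components}

Until the last step of the proof, neurons have states $0$ and $1$, and $[\,\cdot\,]$ denotes an indicator. A \textit{signal} is a quantity in $\{0,\pm1\}$ determined by the input and the tick. It is \textit{readable} if a fixed affine form in the neuron states, with integer coefficients of size $O(1)$, is within $D/16$ of $D$ times the signal at every tick. A bit carried by $D$ neurons is readable exactly.

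Every neuron below computes $[\sum_ic_i\eta_i\ge\theta]$, where the $\eta_i$ are readable signals, the $c_i$ are bounded integers, and $\theta$ is a half-integer. The signals that are not read exactly always have $\sum|c_i|\le4$. Substituting their forms gives a neuron that takes the intended value at the next tick, with margin at least $D/2-4D/16=D/4$. Each neuron combines either $O(1)$ forms or forms with disjoint supports, so its weights are integers of size $O(1)$. All claims of readability below hold jointly, by induction on the tick.

\textbf{Controller.} A fixed algorithm with $O(\log n)$ bits of workspace, and with $O(\log n)$ control lines, is realized by a clocked circuit of $\mathrm{polylog}(n)$ unit-delay threshold gates. Each state bit is a latch $y\leftarrow[y+\mathit{set}-\mathit{reset}\ge1/2]$. A pulse circulating in a ring enables the set and reset lines after the transition circuit has settled. We carry each gate by $D$ neurons, for a total of $o(n)$. The controller holds an \textit{address} $(\alpha,\beta)\in[h]^2$.

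\textbf{Lookup.} Carrying the indicator of each address by $D$ neurons would cost $n^{3/2}$ neurons. The next lemma avoids this.

\begin{lemma}\label{lem:lookup}
There is one set of $O(n)$ additional neurons from which, for every $\Phi\in\{0,\pm1\}^{h\times h}$, the signal $\Phi_{\alpha\beta}$ is readable. Here $(\alpha,\beta)$ is the address three ticks earlier.
\end{lemma}

\begin{proof}
Take the sign matrix $F$ of Lemma~\ref{lem:quant} with $q=s=h$ and $N=C_1h$, and form a pipeline of three steps.
\begin{enumerate}
\item Compute the $2h$ indicators $[\alpha=i]$ and $[\beta=i]$. Each is a conjunction of address literals, carried by $D$ neurons.
\item Compute the $2N$ bits $[F_{l\alpha}=1]$ and $[F_{l\beta}=1]$. Each is a disjunction of indicators, carried by $D$ neurons.
\item For each $(l,l')$, compute $[F_{l\alpha}=F_{l'\beta}=1]$ and $[F_{l\alpha}=F_{l'\beta}=-1]$ with one neuron each.
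\end{enumerate}
This takes $O(hD+N^2)=O(n)$ neurons, which we initialize consistently with the initial address. Each product $F_{l\alpha}F_{l'\beta}$ is an affine function of two neurons of the last step.

Iterating Lemma~\ref{lem:quant} indefinitely, as in Stage 1 above, writes any $\bu\in\bR^h$ as $F^\top\bc$ with $\norm{\bc}_\infty\le2A\norm{\bu}/N$. Apply this to the columns of $\Phi$, and then to the rows of the resulting coefficient matrix. We obtain
\[
\Phi_{\alpha\beta}=\sum_{l,l'}C_{ll'}F_{l\alpha}F_{l'\beta},\qquad|C_{ll'}|\le4A^2h/N^2 .
\]
Hence $DC_{ll'}=O(1)$. By (T6) these numbers can be rounded to integers while changing each of the $h^2$ sums by $O(h)$, which is at most $D/16$.
\end{proof}

\textbf{Slots.} A \textit{slot} of size $k$ has two neurons $y^+,y^-$ for each coordinate of $E_k$, representing the signal $w=y^+-y^-$. At every tick a slot either holds a codeword or is \textit{blank}, meaning that all its neurons are $0$. In both cases its coordinates are readable, since the forms of Lemma~\ref{lem:code} are linear.

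Each coordinate has a fixed readable \textit{source} $\eta$, and each slot has two controller bits $\mathit{load}$ and $\mathit{clear}$. The update is
\[
y^\pm\leftarrow[\,\pm3w\pm\eta+\mathit{load}-5\,\mathit{clear}\ge3/2\,].
\]
If $\mathit{clear}=1$, the slot becomes blank. Otherwise, a full slot keeps its content, and a blank slot copies its sources if $\mathit{load}=1$ and stays blank if not. Loads will only be issued when the sources form a codeword.

There are five slots of each size $k\le n$, numbered $1$ to $5$, and one further \textit{table slot} of size $n$. They use $\sum_kO(\sqrt{nk})=O(n)$ neurons. Their sources are as follows.
\begin{itemize}
\item If $k\le k_0$, the sources of $\bz$ are $k$ signs held by the controller.
\item If $k>k_0$, the sources of the four quarters of $\bz$ are the data bits of slots $1$--$4$ of size $k/4$. The sources of the remaining coordinates are the coordinates of slot $5$ of size $k/16$.
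\item The sources of the table slot are the coordinates of $E_n(\bz)$, where $\bz$ is the table row at the current address (all ones at an unused address). They are readable by Lemma~\ref{lem:lookup}.
\end{itemize}

\textbf{Reading.} The slots hold fewer than $8n$ data bits, and we give each of them an address. Let $w_j$ range over the coordinates of all slots. Let $(v_j)$ be the vector of Lemma~\ref{lem:code} for the addressed bit, extended by zeros, or the zero vector at an unused address. Each $v_j$ is a function of the address, and is readable by Lemma~\ref{lem:lookup}.

For each $j$, four neurons compute $[\pm v_j\pm w_j\ge3/2]$. The product $v_jw_j$ is the sum of the two with equal signs minus the sum of the other two. Thus $\sum_jv_jw_j$ is a fixed form in these $O(n)$ neurons, which start at $0$. By Lemma~\ref{lem:code} the addressed bit is readable, and $D$ further neurons pass it to the controller.

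The controller can now read any data bit of any full slot. It reads a bit of the table by first clearing the table slot and loading the appropriate row.

\subsection{Writing a codeword}

A codeword cannot be written one bit at a time, because a partial codeword is not readable. We build it from shorter codewords instead. Call a string \textit{sequential} if a fixed algorithm with $O(\log n)$ workspace computes each of its bits from the preceding bits, the table, and slots that remain unchanged in the meantime.

\begin{lemma}\label{lem:write}
Let $\bz\in\{\pm1\}^k$ be sequential. Suppose that a target slot of size $k$ and all smaller slots are blank. Then in $\mathrm{poly}(n)$ ticks the controller can place $E_k(\bz)$ in the target and leave all smaller slots blank.
\end{lemma}

\begin{proof}
If $k\le k_0$, the controller computes $\bz$ and loads it. Otherwise it proceeds as follows.
\begin{enumerate}
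\item Recursively write the four quarters of $\bz$, in order, into slots $1$--$4$ of size $k/4$. Each is sequential, since the earlier quarters can be read.
\item Recursively write $p(\bz)$ into slot $5$ of size $k/16$. It is sequential by Lemma~\ref{lem:sketch}, since all of $\bz$ can be read.
\item Load the target, whose sources now form $E_k(\bz)$. Then clear these five slots.
\end{enumerate}
Each recursive call begins with its target and all smaller slots blank, as required.

The recursion has depth at most $\log_4k$, and its stack holds one number in $\{1,\dots,5\}$ per level. The stack determines which string is being written, the position reached, and the slots that hold its earlier bits and its input. Bits are computed only at the leaves, and these computations only read. Hence $O(\log n)$ workspace suffices in total. There are at most $5^{\log_4k}$ leaves. Each runs $O(1)$ halting computations in logarithmic space, which take polynomial time.
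\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Initially slot $1$ of size $n$ holds $E_n(\bx)$, and all other slots are blank.

For part (b), include the description of $\cN$ in the table. It takes $O(n^2)$ bits, since each bias can be taken to be an integer of magnitude at most the fan-in plus one. Given one layer of $\cN$, the next is sequential. The controller writes it by Lemma~\ref{lem:write} into the other of slots $1$ and $2$, and clears the old one. After the last layer it halts. Appending an identity layer if necessary, slot $1$ holds $E_n(\cN(\bx))$ from then on.

For part (a), represent the neurons of $\cN$ as in (T7). One layer then has a description of $\mathrm{poly}(n)$ bits. Each neuron is evaluated in $O(\log n)$ space by adding its terms digit by digit, starting from the least significant, and keeping only the carry and the state of the comparison. Allot the same polynomial number of ticks to each layer of $\cN$, and unroll the recurrent network. Biases may now depend on the tick, so we let one input of the controller spell out, cyclically, the description of the current layer. The controller counts ticks and waits for each bit that it needs. The rest is as in part (b).

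In both cases there are $O(n)$ neurons per layer, with integer weights bounded by a constant $K'$ and with margin at least $D/4$. Passing to $\pm1$ states with the same weights doubles the margin. Replace each node by $2K'$ copies, and each weight $v$ by $K'+v$ weights $+1$ and $K'-v$ weights $-1$, and double the biases. The result is binarized, has width $O(n)$, and has distance $D\ge\sqrt n$.

Let $E(\bx)$ be the state of the neurons of slot $1$ when it holds $E_n(\bx)$. This code is systematic and does not depend on $\cN$. Replication by a factor $\lceil d/\sqrt n\rceil$ (Subsection~\ref{sec:rep}) completes the proof.
\end{proof}

The network $\cN'$ also works with sigmoid activations. Let $d\ge\sqrt n$ be large, so that $m=O(d^2)$. Replace $\sign$ by $\tanh$, and allow $t+2s\le d/2$ at each neuron. If all inputs of a neuron are within $2e^{-d/2}$ of their correct values, then its margin is at least $d/2-2me^{-d/2}\ge d/4$, and its output is again within $2e^{-d/2}$.

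\section{Discussion and Future Research}

We have shown that a deep network of $m$ neurons per layer, each with about $d$ faulty synapses, can carry $\Theta(\min\{m,(m/d)^2\})$ bits, and that it can run any DNN on that many bits. This settles the trade-off asked for in~\cite{CodNN} when additional depth is allowed. It does not improve the parity solution for a single layer of dense binary neurons. Our matrices are obtained probabilistically, and the constants are far from practical. We close with several questions.

\begin{enumerate}
\item How small can the slowdown be at width $O(n)$ and distance $\sqrt n$? In particular, can distance $d$ be attained by multiplying the total number of neurons in all layers by $o(d)$?
\item Determine the best constant in the relative distance $\Theta(1/\sqrt n)$, and the least redundancy $m-n$ for storing $n$ bits when $d=o(\sqrt n)$.
\item Find an explicit form of Lemma~\ref{lem:sketch}.
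\item Determine the trade-off when all layers must be codewords of linear codes.
\end{enumerate}

\begin{thebibliography}{99}
\footnotesize
\bibitem{CodNN} N.~Raviv, S.~Jain, P.~Upadhyaya, J.~Bruck, and A.~Jiang, ``CodNN -- Robust neural networks from coded classification,'' \textit{ISIT}, 2020, arXiv:2004.10700.
\bibitem{vN} J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' \textit{Automata Studies}, 1956.
\bibitem{Taylor} M.~G.~Taylor, ``Reliable information storage in memories designed from unreliable components,'' \textit{Bell Syst. Tech. J.}, vol.~47, 1968.
\bibitem{Hajnal} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an, ``Threshold circuits of bounded depth,'' \textit{J. Comput. Syst. Sci.}, vol.~46, 1993.
\bibitem{Zlokapa} A.~Zlokapa, A.~K.~Tan, J.~M.~Martyn, I.~R.~Fiete, M.~Tegmark, and I.~L.~Chuang, ``Fault-tolerant neural networks from biological error correction codes,'' arXiv:2202.12887.
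\bibitem{EG} E.~M.~El Mhamdi and R.~Guerraoui, ``When neurons fail,'' arXiv:1706.08884.
\bibitem{GS} A.~G\'al and M.~Szegedy, ``Fault tolerant circuits and probabilistically checkable proofs,'' \textit{Structure in Complexity Theory}, 1995.
\bibitem{Anshu} A.~Anshu, N.~P.~Breuckmann, L.~Golowich, Q.~T.~Nguyen, and U.~Vazirani, ``Classical adversarial fault-tolerance and PCPs,'' \textit{FOCS}, 2026, arXiv:2608.16860.
\bibitem{QFT} ``Fault-tolerant quantum computation with a constant fraction of adversarial errors,'' arXiv:2612.29299, 2026.
\bibitem{ANTV} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani, ``Dense quantum coding and quantum finite automata,'' \textit{J. ACM}, vol.~49, 2002.
\bibitem{LV} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \textit{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{BD} T.~Blumensath and M.~E.~Davies, ``Iterative hard thresholding for compressed sensing,'' \textit{Appl. Comput. Harmon. Anal.}, vol.~27, 2009.
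\bibitem{KR} J.~H.~Kim and J.~R.~Roche, ``Covering cubes by random half cubes, with applications to binary neural networks,'' \textit{J. Comput. Syst. Sci.}, vol.~56, 1998.
\bibitem{Spielman} D.~A.~Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \textit{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{BS} J.~L.~Bentley and J.~B.~Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \textit{J. Algorithms}, vol.~1, 1980.
\bibitem{IS} P.~Indyk and S.~Szarek, ``Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction,'' \textit{RANDOM}, 2010.
\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron, ``On randomized one-round communication complexity,'' \textit{Comput. Complexity}, vol.~8, 1999.
\bibitem{Freedman} D.~A.~Freedman, ``On tail probabilities for martingales,'' \textit{Ann. Probab.}, vol.~3, 1975.
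\bibitem{V12} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \textit{Compressed Sensing}, Cambridge Univ. Press, 2012.
\bibitem{V18} R.~Vershynin, \textit{High-Dimensional Probability}, Cambridge Univ. Press, 2018.
\bibitem{Sidak} Z.~\v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \textit{J. Amer. Statist. Assoc.}, vol.~62, 1967.
\bibitem{Anderson} T.~W.~Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \textit{Proc. AMS}, vol.~6, 1955.
\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane, \textit{The Theory of Error-Correcting Codes}, North-Holland, 1977.
\bibitem{Spencer} J.~Spencer, ``Six standard deviations suffice,'' \textit{Trans. AMS}, vol.~289, 1985.
\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \textit{European J. Combin.}, vol.~7, 1986.
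\bibitem{Muroga} S.~Muroga, \textit{Threshold Logic and Its Applications}, Wiley, 1971.
\end{thebibliography}

\end{document}
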